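\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\stat}{\mathscr{T}}
\newcommand{\bdry}{\mathscr{B}}
\newcommand{\conf}{\mathscr{D}}
\newcommand{\lil}{\mathrm{LIL}}

\begin{document}

\title{A Counting Proof of the Stopping Time Bound\\ for Feasibility Testing with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gangrade, Gopalan, Saligrama and Scott proposed a sequential test, \textsc{eogt}, for deciding from bandit feedback whether $m$ unknown linear constraints in $d$ dimensions can be met. Their main theorem says that it errs with probability at most $\delta$, and takes $\widetilde O((d^2+d\log(m/\delta))/\Gamma^2)$ samples on average at signal level $\Gamma$. We give a short proof, with explicit constants, for the same range of parameters. It bounds the stopping time, run by run, using the number of rounds in which the confidence set misses the truth, and then takes one expectation. The only probabilistic result quoted is Ville's inequality. We also correct a constant in the test's confidence radius and specify a tie-breaking convention, and we show by example that the theorem is false if either point is left as printed.
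\end{abstract}

\section{Introduction}

Constrained bandit methods look for a good action among those that meet some unknown constraints, which is only useful if such actions exist. \citet{ggss}, henceforth GGSS, asked how many samples are needed to check this. In their model an action $x\in\mathcal X\subset\mathbb R^d$ returns a noisy copy of $Ax$, and the tester must find the sign of $\Gamma=\max_x\min_i(Ax)^i$. Their main result is that the ellipsoidal optimistic-greedy test (\textsc{eogt}), run with any parameter $N>1$, is reliable and has a stopping time $\tau$ with
\[ \EE[\tau]=O\big(T(\Gamma/2;\delta,N)+\delta/|\Gamma|\big), \]
where $T$ is an explicit timescale of order $(d^2+d\log(m/\delta))/\Gamma^2$, up to logarithms.

The laborious part of their proof is the bound on the mean. They first bound every quantile of $\tau$, by repeating the high-probability analysis at each confidence level $\eta<\delta$ after a burn-in that depends on $\eta$. They then sum these bounds over the levels $\eta=\delta2^{1-k^3}$, which requires a further argument comparing the implicitly defined timescales of different levels.

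\textbf{Our contributions} are the following.
\begin{itemize}
\item We replace the quantile theorem, the burn-in, the sequence of levels and the comparison between levels by one pathwise inequality, (\ref{eq:count}). Its expectation is the desired bound.
\item We treat feasible and infeasible instances together, by placing $\Gamma$ and the mean score of a round in a common short interval (Lemma~\ref{lem:interval}).
\item We repair two points in the specification of the test: a constant in the confidence radius (\S\ref{sec:background}), and the choice among tied solutions of the selection program (\S\ref{sec:test}). Reliability fails without these repairs (\S\ref{app:examples}), and the claimed bound is unchanged by them.
\end{itemize}
The argument is in \S\ref{sec:reliability} and \S\ref{sec:stopping}. The supporting estimates, including those that GGSS cite from the literature, are proved in \S\ref{app:tools} and \S\ref{app:boundary}.

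\subsection{Related Work}

\textbf{Feasibility Testing.} The test, its timescale, and the theorem are due to GGSS, and our proof of reliability is a condensed form of theirs. The case of finitely many arms and one constraint goes back to \citet{kkg}. Later work studies the search for a feasible action by Thompson sampling \citep{fast}, the identification of optimal policies under unknown constraints \citep{dab}, and multi-armed testing by betting \citep{swj}. These concern other algorithms, and we know of no other proof of the theorem on \textsc{eogt}.

\textbf{Optimism and Pure Exploration.} Our devices are familiar ones. Paying a constant for each round in which a confidence bound fails comes from the regret analysis of UCB \citep{acf}. Bounding a mean stopping time by a deterministic time plus a sum of failure probabilities is standard in pure exploration; see \citet{lucb} and \citet[Lemma 1]{dkm}. Comparing the value of a game with that of its optimistic version appears in \citet{olo}. Our observation is that these devices suffice for the full theorem.

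\textbf{Time-Uniform Concentration.} The proofs in \S\ref{app:tools} are the Gaussian mixture argument as used by \citet{aps}, and the classical division of time into geometric epochs \citep[see][]{howard}. The determinant estimate in \S\ref{app:boundary} is the usual elliptical potential argument \citep{dhk,aps}. We claim no novelty for these.

\section{Definitions and Problem Statement}

\emph{Notation.} Superscripts index the entries of a vector and the rows of a matrix, and rows are treated as column vectors. We write $\|z\|_V=\sqrt{z^\top Vz}$. Times are integers, and $\log$ is the natural logarithm.

\textbf{Setting.} The tester knows a nonempty compact set $\mathcal X\subset\mathbb R^d$ and a level $\delta\in(0,1)$, but not the matrix $A\in\mathbb R^{m\times d}$. In round $t$ it plays $x_t\in\mathcal X$ and sees $S_t=Ax_t+\zeta_t$. At a stopping time $\tau$ it declares the instance feasible or infeasible. The \emph{signal level} is
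\[ \Gamma:=\max_{x\in\mathcal X}\min_{i\le m}(Ax)^i, \]
and the instance is feasible exactly when $\Gamma\ge0$.

\begin{definition}
A test is \emph{reliable} if, on every instance, it makes a false declaration with probability at most $\delta$. It is \emph{valid} if in addition $\tau<\infty$ almost surely whenever $\Gamma\ne0$. It is \emph{well adapted} if $\EE[\tau]=O(\Gamma^{-2}\mathrm{polylog}(\Gamma^{-2}))$ when the other parameters are fixed.
\end{definition}

\textbf{Standard Conditions.} Let $\mathscr G_t$ be generated by the first $t-1$ rounds and the tester's randomness, so that the choices made in round $t$ are $\mathscr G_t$-measurable. The assumption of GGSS is the case $\sigma=1$ of the following, which is in force throughout.

\begin{assumption}
Every $x\in\mathcal X$ and every row $A^i$ has Euclidean norm at most $1$. For a known $\sigma\in(0,1]$, all $t$, and all $\lambda\in\mathbb R^m$, we have $\EE[\exp(\lambda^\top\zeta_t)\mid\mathscr G_t]\le\exp(\sigma^2\|\lambda\|^2/2)$.
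\end{assumption}

\section{An Analysis Based on Counting Misses}

\subsection{Motivation}

The test adds up one score per round, and stops when the sum leaves a boundary that grows roughly as $\sqrt t$. Call a round a \emph{miss} if its confidence set does not contain $A$. In the other rounds, the mean score is close to $\Gamma$. In a miss it differs from $\Gamma$ by at most $2$, a loss that the drift makes up in $O(1/|\Gamma|)$ rounds. So we only need to know how many misses occur, and not when. Their expected number is $O(\delta)$, which accounts for the term $\delta/|\Gamma|$ in the theorem.

\subsection{Background on Confidence Ellipsoids, and on the Noise}\label{sec:background}

\textbf{Confidence Ellipsoids.} Fix $N>1$. Let $V_t:=I+\sum_{s<t}x_sx_s^\top$ and $\hat A_t^i:=V_t^{-1}\sum_{s<t}S_s^ix_s$, and set
\begin{equation}\label{eq:radius}
\omega_t:=1+\sigma\sqrt{2\log\frac{2mt^N\sqrt{\det V_t}}{\delta}},\qquad
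\conf_t:=\{\tilde A:\|\tilde A^i-\hat A_t^i\|_{V_t}\le\omega_t\text{ for all }i\}.
\end{equation}
This is the radius of \citet{aps} at level $\delta t^{-N}/(2m)$ for each row. GGSS cite that result, but print $\sqrt{\frac12\log(\cdot)}$ where their noise assumption calls for $\sqrt{2\log(\cdot)}$. Keeping $\sigma$ as a parameter covers both readings: $\sigma=1$ gives their assumption, and $\sigma=1/2$ gives their printed radius.

\begin{lemma}\label{lem:miss}
For every $n\ge1$, $\PP(\exists t\ge n:A\notin\conf_t)\le\delta n^{-N}/2$.
\end{lemma}

\textbf{Noise.} The allowance that \textsc{eogt} makes for noise is
\[ \lil_t:=\sqrt{4t\log\frac{22\max(\log t,1)}{\delta}}, \]
which is $\lil(t,\delta/2)$ in the notation of GGSS.

\begin{lemma}\label{lem:noise}
Let $W_t=\sum_{s\le t}\eta_s$, where $\eta_s$ is $\mathscr G_{s+1}$-measurable and $\EE[e^{\lambda\eta_s}\mid\mathscr G_s]\le e^{\lambda^2/2}$ for all real $\lambda$. Then, for all real $n,u>0$,
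\[ \PP(\exists t\le n:W_t\ge u)\le e^{-u^2/(2n)},\qquad\text{and}\qquad\PP(\exists t\ge1:W_t\ge\lil_t)\le\delta/2. \]
\end{lemma}

Both lemmata are proved in \S\ref{app:tools}.

\subsection{The Test and its Guarantee}\label{sec:test}

In round $t$, \textsc{eogt} picks an action $x_t$ and a constraint $i_t$ by solving
\begin{equation}\label{eq:program}
\max_{\tilde A\in\conf_t}\max_{x\in\mathcal X}\min_i(\tilde Ax)^i.
\end{equation}
The rows of $\tilde A$ vary independently over $\conf_t$. Hence, for each $x$, a single $\tilde A$ attains all of the upper bounds
\[ U_t^i(x):=\max_{\tilde A\in\conf_t}(\tilde Ax)^i=(\hat A_tx)^i+\omega_t\|x\|_{V_t^{-1}}. \]
We take the solutions of (\ref{eq:program}) that use this $\tilde A$, namely
\begin{equation}\label{eq:select}
x_t\in\arg\max_{x\in\mathcal X}\min_iU_t^i(x),\qquad i_t\in\arg\min_iU_t^i(x_t),
\end{equation}
with the remaining ties broken by any measurable rule. This allows every optimal $x_t$, and asks that $i_t$ be greedy for $\hat A_t$. GGSS leave the choice of solution open, but their argument relies on it: in the infeasible case they use an upper bound on $(\tilde Ax_t)^{i_t}$ as an upper bound on $(Ax_t)^{i_t}$.

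With $\rho_t:=2\omega_t\|x_t\|_{V_t^{-1}}$ and $R_t:=\sum_{s\le t}\rho_s$, the statistic, boundary and stopping time are
\[ \stat_t:=\sum_{s\le t}S_s^{i_s},\qquad\bdry_t:=R_t+\lil_t,\qquad\tau:=\inf\{t\ge1:|\stat_t|>\bdry_t\}. \]
The test declares feasibility if $\stat_\tau>0$, and infeasibility otherwise.

\subsubsection{Analysis of Reliability}\label{sec:reliability}

For the analysis, let the sampling rule continue forever, and let $M:=\#\{t:A\notin\conf_t\}$ be the total number of misses. By Lemma~\ref{lem:miss},
\begin{equation}\label{eq:M}
\PP(M>0)\le\frac\delta2,\qquad\EE[M]\le\frac\delta2\sum_{t\ge1}t^{-N}\le\frac\delta2\cdot\frac N{N-1}.
\end{equation}

\begin{lemma}\label{lem:interval}
If $A\in\conf_t$, then $|(Ax_t)^{i_t}-\Gamma|\le\rho_t$.
\end{lemma}
\begin{proof}
Put $v:=U_t^{i_t}(x_t)=\max_x\min_iU_t^i(x)$. Since $A\in\conf_t$, for all $x$ and $i$,
\[ (Ax)^i\le U_t^i(x)\qquad\text{and}\qquad(Ax_t)^i\ge U_t^i(x_t)-\rho_t\ge v-\rho_t. \]
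The first inequality shows that $(Ax_t)^{i_t}$ and $\Gamma$ are both at most $v$. The second shows that both are at least $v-\rho_t$.
\end{proof}

In a miss we still have $|(Ax_t)^{i_t}-\Gamma|\le2$, since both numbers lie in $[-1,1]$. Let $\varepsilon=1$ if $\Gamma\ge0$ and $\varepsilon=-1$ otherwise, and put $W_t:=-\varepsilon\sum_{s\le t}\zeta_s^{i_s}$. Lemma~\ref{lem:noise} applies to $W_t$ because $i_s$ is $\mathscr G_s$-measurable. Summing over rounds gives, on every run and at every time,
\begin{equation}\label{eq:drift}
\varepsilon\stat_t\ge t|\Gamma|-R_t-2M-W_t.
\end{equation}

A false declaration at time $t$ means that $\varepsilon\stat_t<-R_t-\lil_t$. By (\ref{eq:drift}), this forces $M>0$ or $W_t>\lil_t$. The event $\{M>0\}$ has probability at most $\delta/2$, and so does $\{\exists t:W_t>\lil_t\}$. Thus \textsc{eogt} is reliable.

\subsubsection{Control on the Stopping Time}\label{sec:stopping}

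The timescale defined by GGSS is $T(\gamma;\delta,N):=\min\{t\ge2d:t|\gamma|>F(t)\}$, where
\[ F(t):=2\lil_t+4d\sqrt t\log(2t/d)+2\sqrt{dt\log(2t/d)\log(2mt^N/\delta)}. \]

\begin{theorem}[The main theorem of GGSS, with explicit constants]\label{thm:main}
For all $\delta\in(0,1)$ and $N>1$, \textsc{eogt} is valid and well adapted. On every instance with $\Gamma\ne0$,
\[ \EE[\tau]\le4097\,T(\Gamma/2;\delta,N)+\frac{4N}{N-1}\cdot\frac\delta{|\Gamma|}. \]
\end{theorem}

The timescale enters only through the following deterministic estimates, proved in \S\ref{app:boundary}.

\begin{lemma}\label{lem:boundary}
Let $0<|\Gamma|\le1$ and $T=T(\Gamma/2;\delta,N)$.
\begin{enumerate}
\item[(a)] On every run, $\bdry_t\le t|\Gamma|/4$ for all $t\ge4096\,T$.
\item[(b)] $T>64/\Gamma^2$. For fixed $N$, $T=O(a\log^2a+b\log b)$, where $a=2d^2/\Gamma^2$ and $b=3d\log(2m/\delta)/\Gamma^2$.
\end{enumerate}
\end{lemma}

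\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $4096\,T\le t<\tau$. Then $\varepsilon\stat_t$ and $R_t$ are both at most $\bdry_t\le t|\Gamma|/4$, so (\ref{eq:drift}) gives $2M+W_t\ge t|\Gamma|/2$. Hence either $t\le8M/|\Gamma|$ or $W_t\ge t|\Gamma|/4$. Since $\tau$ is the number of integers $t$ with $0\le t<\tau$, it follows that
\begin{equation}\label{eq:count}
\tau\le4096\,T+\frac{8M}{|\Gamma|}+\#\{t\ge1:W_t\ge t|\Gamma|/4\}.
\end{equation}
Take expectations. The middle term is bounded by (\ref{eq:M}). By Lemma~\ref{lem:noise}, the last term has mean at most $\sum_{t\ge1}e^{-t\Gamma^2/32}\le32/\Gamma^2<T$. This proves the stated bound, and in particular $\tau<\infty$ almost surely. Reliability was shown in \S\ref{sec:reliability}, so the test is valid. It is well adapted by Lemma~\ref{lem:boundary}(b).
\end{proof}

\noindent\textbf{Implications.} Since $\delta/|\Gamma|\le\Gamma^{-2}<T$, for fixed $N$ the theorem gives
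\[ \EE[\tau]=O(T)=\widetilde O\big((d^2+d\log(m/\delta))/\Gamma^2\big). \]
A tail bound, which was the first step of the original proof, is now a by-product. If $M\ge u$, then some miss occurs at a time $t\ge u$. So Lemmata~\ref{lem:miss} and~\ref{lem:noise}, applied to the two alternatives in the proof, yield
\[ \PP(\tau>t)\le\frac\delta2\Big(\frac8{t|\Gamma|}\Big)^N+e^{-t\Gamma^2/32}\qquad\text{for }t\ge4096\,T. \]

\section{Discussion}

The three terms in (\ref{eq:count}) are the three sources of delay: outgrowing the boundary, making up for misses, and waiting out adverse noise. Since (\ref{eq:drift}) holds on every run, the analysis never has to be restarted at a second confidence level.

The selection rule is used only in Lemma~\ref{lem:interval}, so variants are easy to handle. For instance, an arbitrary solution of (\ref{eq:program}) satisfies $|(Ax_t)^{i_t}-v|\le\rho_t$ when $A\in\conf_t$, and so obeys that lemma with $2\rho_t$ in place of $\rho_t$. The theorem therefore holds for arbitrary solutions if the boundary is widened to $2R_t+\lil_t$, with $2^{14}$ replacing $4096$ in the proof. We have not optimised constants. We also do not address the tempered test or the lower bound of GGSS, which are separate results.

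\appendix

\section{Tools from Martingale Concentration}\label{app:tools}

We use the inequality of \citet{ville}: if $(Y_t)$ is a nonnegative supermartingale that starts at $1$, then $\PP(\exists t:Y_t\ge y)\le1/y$ for all $y>0$.

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Fix a row $i$, and let $\xi_t:=\sigma^{-1}\sum_{s<t}\zeta_s^ix_s$. For each $\theta\in\mathbb R^d$, the process $\exp(\theta^\top\xi_t-\frac12\theta^\top(V_t-I)\theta)$ is a supermartingale that starts at $1$. So is its average over $\theta\sim\mathcal N(0,I)$, which on completing the square equals
\[ Y_t=(\det V_t)^{-1/2}\exp\big(\tfrac12\|\xi_t\|_{V_t^{-1}}^2\big). \]
Since $\hat A_t^i-A^i=V_t^{-1}(\sigma\xi_t-A^i)$ and $V_t\succeq I$, we have $\|\hat A_t^i-A^i\|_{V_t}\le1+\sigma\|\xi_t\|_{V_t^{-1}}$. If the left side exceeds $\omega_t$ at some $t\ge n$, then $Y_t>2mn^N/\delta$. Ville's inequality and a union bound over the $m$ rows finish the proof.
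\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The first claim is Ville's inequality for $\exp(\lambda W_t-\lambda^2t/2)$ with $\lambda=u/n$. For the second, let $c_k:=22\max(k/4,1)/\delta$ for $k\ge0$. If $(4/3)^k\le t<(4/3)^{k+1}$, then $\log t\ge k/4$, and so $\lil_t^2\ge4(4/3)^k\log c_k$. By the first claim, the chance that $W_t\ge\lil_t$ for some $t$ in this range is at most $c_k^{-3/2}$. Finally,
\[ \sum_{k\ge0}c_k^{-3/2}=(\delta/22)^{3/2}\Big(5+8\sum_{k\ge5}k^{-3/2}\Big)\le13(\delta/22)^{3/2}<\delta/2.\qedhere \]
\end{proof}

\section{Control on the Boundary and the Timescale}\label{app:boundary}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
For $t\ge2d$, write $\ell=\log(2t/d)$, $L=\log(2mt^N/\delta)$ and $J=\log(22\max(\log t,1)/\delta)$. All three exceed $1$, and
\[ F(t)=\sqrt t\,\big(4\sqrt J+4d\ell+2\sqrt{d\ell L}\big). \]

(a) Let $q_s:=\|x_s\|^2_{V_s^{-1}}\le1$. We have $\det V_{s+1}=(1+q_s)\det V_s$ and $q_s\le2\log(1+q_s)$. By the AM-GM inequality for the eigenvalues, $\log\det V_{t+1}\le d\log(1+t/d)\le d\ell$. It follows that $\sum_{s\le t}q_s\le2d\ell$, and that $\omega_s\le1+\sqrt{2L+d\ell}\le2\sqrt{d\ell}+\sqrt{2L}$ for $s\le t$. By the Cauchy-Schwarz inequality,
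\begin{equation}\label{eq:BF}
\bdry_t\le\lil_t+2\big(2\sqrt{d\ell}+\sqrt{2L}\big)\sqrt{2td\ell}\le2F(t).
\end{equation}
Now let $t=kT$ for a real $k\ge4096$. Passing from $T$ to $t$ adds at most $\log k$ to $\ell$ and $J$, and adds $N\log k$ to $L\ge N\log2$. So each grows by a factor of at most $1+\log_2k$, and
\[ \frac{F(t)}t\le\frac{1+\log_2k}{\sqrt k}\cdot\frac{F(T)}T\le\frac{13}{64}\cdot\frac{|\Gamma|}2<\frac{|\Gamma|}8. \]
Together with (\ref{eq:BF}), this proves (a).

(b) The lower bound follows from $T|\Gamma|/2>F(T)\ge4\sqrt T$. For the upper bound, note that $\ell\le2\log t$, $J\le3L$ and $L=\log(2m/\delta)+N\log t$. Thus, for a constant $C_N$ depending only on $N$,
\[ \Big(\frac{2F(t)}{t|\Gamma|}\Big)^2\le C_N\,\frac{a\log^2t+b\log t}t. \]
Take $t=\lceil K(a\log^2a+b\log b)\rceil$. Since $a,b\ge2$, and since $(\log^2t)/t$ and $(\log t)/t$ decrease for $t\ge e^2$, the right side is $O(C_N(\log^2K)/K)$ uniformly in $a$ and $b$. If $K$ is large in terms of $N$, this is below $1$ and $t\ge2d$. Hence $T$ is finite and at most $t$.
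\end{proof}

\section{Necessity of the Two Repairs}\label{app:examples}

The proof of Theorem~\ref{thm:main} does not use this section. The examples here show that the theorem cannot hold under a literal reading of the printed test. In both, $N>1$ is fixed.

\begin{proposition}
With the printed radius, that is, (\ref{eq:radius}) with $1/2$ in place of $\sigma$, the test is not reliable for $1$-subGaussian noise.
\end{proposition}
\begin{proof}
Take $m=1$, $\mathcal X=\{e_1,e_2/2\}\subset\mathbb R^2$ and $A=(1/2,-1/2)$, so that $\Gamma=1/2$. Let $\zeta_1\sim\mathcal N(0,1)$, and let all later noise be zero. Put $h=\log(1/\delta)$ and $n=\lfloor h^2\rfloor$, and let $\delta\to0$. Uniformly over $t\le n$, we have $\omega_t=(1+o(1))\sqrt{h/2}$.

The first action is $e_1$. Consider the event $\zeta_1\le-1.1\sqrt h$, which has probability $\delta^{0.605+o(1)}>\delta$. On this event, as long as $t\le n$ and $e_1$ has been played exactly once,
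\[ U^1_t(e_1)=\tfrac12(\tfrac12+\zeta_1)+\omega_t/\sqrt2\le(-0.05+o(1))\sqrt h<-\tfrac14\le U^1_t(e_2/2). \]
So $e_2/2$ is played in rounds $2,\dots,n$, and $\stat_t\le-t/4$ for all $t\le n$. The deterministic bound (\ref{eq:BF}) gives $\bdry_n=o(n)$. The test therefore declares infeasibility by time $n$.
\end{proof}

\begin{proposition}
With $\sigma=1$, the radius (\ref{eq:radius}) and the boundary $\bdry_t$, there is a rule for choosing among the solutions of (\ref{eq:program}) under which the test is not reliable.
\end{proposition}
\begin{proof}
Fix $\delta$, take $d=1$ and $\mathcal X=\{1\}$, and let $k\to\infty$. Put $n=\lceil e^{30}\rceil k$ and $m=1+(n-16k)k2^k$. Here $V_s=s$, so $\rho_s$ is deterministic, and $\omega_s=(1+o(1))\sqrt{2k\log2}$ uniformly over $s\le n$. Thus $2\sqrt{k/s}\le\rho_s\le2.5\sqrt{k/s}$ for $s\le n$ and large $k$.

Row $0$ is noiseless and has value $-1/n$, so the instance is infeasible. For each $s\in(16k,n]$ there is a group of $k2^k$ rows, each of value $g_s:=\rho_s+k/s-1/n\in[\rho_s,1]$. Their noise consists of independent random signs in rounds $s-k,\dots,s-1$, and is zero otherwise. Since $(s-k)g_s\ge k$, these rows never have negative estimates. The smallest estimate at time $s$ is therefore $\hat A_s^0\in[-1/n,0]$.

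Call row $i$ \emph{admissible} at time $s$ if $\hat A_s^i\le\hat A_s^0+\rho_s$. Such a row is the index $i_s$ of some solution of (\ref{eq:program}): set $\tilde A^i=\hat A_s^0+\rho_s/2$, and put the other rows at their upper bounds. Our rule picks an admissible row of group $s$ in round $s$ if there is one, and otherwise the first row of smallest estimate.

With probability at least $1-ne^{-k}$, every group contains a row whose $k$ signs are all negative. Such a row in group $s$ has estimate at most $g_s-k/s=\rho_s-1/n$ at time $s$, so it is admissible. The score in round $s$ is then $-1/n$ for $s\le16k$, and $g_s$ for $16k<s\le n$. Consequently $\stat_t\ge-1>-\bdry_t$ for all $t\le n$, while
\[ \stat_n-\bdry_n=\sum_{16k<s\le n}\frac ks-\sum_{s\le16k}\rho_s-1-\lil_n\ge(30-\log17-20-o(1))k>0. \]
The test thus declares feasibility with probability tending to $1$.
\end{proof}

\end{document}
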